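# The Critical Window for Adaptive Sampling and Clustering in the Stochastic Block Model

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the recovery of clusters in the Stochastic Block Model (SBM) from $T$ adaptively chosen samples of node pairs. Yun and Proutière identified the optimal number of mis-classified nodes as $ne^{-(1+o(1))\tau}$, where $\tau=2TD/n$ and $D$ is an explicit divergence. We remove the $o(1)$ from the exponent. The optimal number is of order $ne^{-\tau}$ for a class of models that we call steerable. Under bounded log-odds differences, this class contains all two-cluster models, all planted partition models, and almost every model with a given number of clusters. For these models, we locate the critical budget within $O(n/D)$ samples. For general models, we bound the correction to the exponent by $O(\sqrt\tau)$, and we show that this order cannot be improved. The lower bounds need no local stability of the algorithm. The matching algorithm runs in linear time, does not know the model, and works under a weaker separation assumption than before.

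## 1 Introduction

The SBM is the standard test model for network clustering. It has $n$ nodes, divided uniformly at random into clusters $\mathcal V_1,\dots,\mathcal V_K$ of sizes $n_i=\alpha_in$. Here $K\ge2$ and $\alpha$ are fixed. Interactions are governed by a symmetric matrix $p\in(0,1)^{K\times K}$, which may depend on $n$.

We consider a learner who selects $T$ pairs of distinct nodes one after another, with repetition allowed. A pair in $\mathcal V_i\times\mathcal V_k$ returns a fresh Bernoulli variable of mean $p_{ik}$. The learner then outputs a partition. We write $\mathrm{err}$ for the number of mis-classified nodes, minimized over renamings of the clusters.

Yun and Proutière [17] introduced the divergence
$$D=\max_{x\in\mathcal X(\alpha)}\Delta(x,p),\qquad \Delta(x,p)=\min_{i\ne j}\sum_kx_{ik}KL(p_{ik},p_{jk}),$$
$$\mathcal X(\alpha)=\Big\{x\ge0:\ \alpha_ix_{ik}=\alpha_kx_{ki},\ \sum_{i,k}\alpha_ix_{ik}=1\Big\}.$$
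We call the maximizers *optimal strategies*. For a positive integer $s=o(n)$, put
$$\tau=2TD/n,\qquad L=\log(n/s).$$
The main theorem of [17] states that $\mathrm{err}<s$ is achievable with high probability (w.h.p.) if and only if
$$\liminf\tau/L\ge1.\tag{1}$$
Their analysis leaves a factor $e^{o(\tau)}$ in the number of errors undetermined.

**Main results.** Under assumptions (A1) and (B) of Section 3, which follow from those of [17], we obtain these conditions for $\mathrm{err}<s$ to hold w.h.p.

| Models | Necessary | Sufficient |
|---|---|---|
| Steerable (Definition 1) | $\tau\ge L-C$ | $\tau\ge L+C$ if $s\to\infty$; $\ \tau-L\to\infty$ for any $s$ |
| Fixed $p$, unique optimal strategy, not steerable | $\tau\ge L+c\sqrt L$ | $\tau\ge L+C\sqrt L$ |
| All | $\tau\ge L-C$ | $\tau\ge L+C\sqrt L$ |

For a fixed model with a unique optimal strategy, the second-order term is therefore either bounded or of order $\sqrt L$. A linear-algebra criterion decides which, and both cases occur. The table also shows that equality in (1) is not sufficient, since $\tau=L-\sqrt L$ always fails.

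**Exact recovery.** Suppose that exact recovery must also succeed when the cluster sizes are changed by moving one node. This is implied by the local stability required in [17]. For steerable models, exact recovery is then possible if and only if
$$\tau-\log n\to+\infty.\tag{2}$$

**How the limits are derived.** We move a single node to another cluster and sum the resulting likelihood ratios over all correctly classified nodes. Double counting bounds this sum by $O(s)$, whatever the algorithm does on the modified model. The $\sqrt L$ term comes from fluctuations of the likelihood ratios that no reallocation of samples can cancel.

**A sampling strategy with feedback.** The factor 2 in $\tau$ requires almost every sample to inform both of its endpoints, although both labels are uncertain. To lose only $O(n/D)$ samples, we start sharing samples while a constant fraction of the labels may still be wrong, and we keep the evidence from all shared samples. Each node also adjusts its next requests to cancel the noise it has just observed. These adjustments nearly average out, so the requests can still be matched in pairs.

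## 2 Related Work

When each pair is observed once, the exact recovery threshold is known from [1, 2], and the critical case for two symmetric clusters from [13]. Optimal error exponents for general models appear in [16, 3].

Adaptive pair sampling was studied for homogeneous models in [15], where nodes are classified against small reference sets. We reuse this device. The closest work is [17], which to our knowledge gives the best previous guarantee for general models. We take from it the divergence $D$ and the scheme of estimating an optimal strategy and then following it. Other active models include faulty oracles with persistent answers [12], a fixed set of items with vanishing error probability [14], and neighborhood queries [4].

Several ingredients come from sequential analysis. Max-min designs go back to Chernoff [6], and our final step is a multi-hypothesis sequential test in the style of [5]. For a single testing problem, Keener [11] obtained second-order efficiency by controlling the vector of log-likelihood ratios, and tied alternatives are known to produce a square-root term [7]. Linear correction of past noise is used in revenue management [10]. Comparing inputs whose weights differ by one is standard in noisy computation [8, 9]. The difficulty specific to our problem is that $n$ tests must share their observations, each relying on the unfinished conclusions of the others.

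## 3 Fundamental Limits

Let $\theta_{ik}=\log\frac{p_{ik}}{1-p_{ik}}$ and $\delta=\max_{i,j,k}|\theta_{ik}-\theta_{jk}|$. Fix a constant $\kappa\ge1/\min_i\alpha_i$. Our assumptions are
$$\text{(A1)}\quad\delta\le\kappa,\qquad\qquad\text{(B)}\quad\max_k|\theta_{ik}-\theta_{jk}|\ge\delta/\kappa>0\ \text{ for all }i\ne j.$$

Assumption (A1) is that of [17]. In place of (B), that paper requires $|\log(p_{ik}/p_{jk})|$ to be bounded below for all $i\neq j$ and *every* $k$. Together with (A1), this implies (B). It excludes planted partition models with $K\ge3$ and all weak-signal models ($\delta\to0$), whereas (B) allows both.

Unless stated otherwise, $c,C>0$ depend only on $K$ and $\kappa$, and may change from line to line.

**Theorem 1.** *Assume (A1). For every $s\ge1$, every algorithm, even one that knows $(p,\alpha)$, satisfies*
$$\mathbb P(\mathrm{err}<s)\le C\,\frac sn\,e^{\tau}.$$
*Suppose in addition that exact recovery fails with probability at most $\eta$ under each size vector obtained by moving one node. Then $\mathbb P(\mathrm{err}=0)\le C(\eta e^\tau+\tau+1)/n$.*

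To describe when this bound is attained, define vectors $d_{ik},u_{ik}\in\mathbb R^{K-1}$, indexed by $j\neq i$, with entries
$$d_{ijk}=\frac{KL(p_{ik},p_{jk})}{D},\qquad u_{ijk}=(\theta_{ik}-\theta_{jk})\sqrt{\frac{p_{ik}(1-p_{ik})}{D}}.$$
When a node of $\mathcal V_i$ is sampled against $\mathcal V_k$, its log-likelihood ratios drift along $d_{ik}$ and fluctuate along $u_{ik}$. Let $G_i$ be the matrix with columns $d_{i1},\dots,d_{iK}$, and let $x_i=(x_{ik})_k$. A strategy $x\in\mathcal X(\alpha)$ is optimal exactly when $G_ix_i\ge\mathbf 1$ for all $i$. Inequalities and absolute values of vectors are taken entrywise.

**Definition 1** (steerable models). *Let $R$ be a positive integer. A matrix $x\ge0$ is $R$-steerable if the following holds for every $i$. The slack $e_i=G_ix_i-\mathbf 1$ is nonnegative. Moreover, for each $k$ with $x_{ik}>0$ and each $w\in\{d_{ik},u_{ik}\}$, there is a correction $z\in\mathbb R^K$ with*
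$$|z|\le Rx_i,\qquad|G_iz-w|\le Re_i.\tag{3}$$
*A model is $R$-steerable if one of its optimal strategies is. It is steerable if this holds for all large $n$, with $R$ independent of $n$.*

In words, any noise in the tight constraints can be offset by changing the amounts of the sample types already in use.

**Proposition 1.** *For every $\alpha$, the following models are steerable:*

*(a) all models with $K=2$ and distinct rows that satisfy (A1);*

*(b) all planted partition models (one value on the diagonal of $p$, a different value off it) that satisfy (A1);*

*(c) Lebesgue-almost every fixed symmetric $p$;*

*(d) $p=\rho_nP$ with $\rho_n\to0$, for almost every positive symmetric $P$.*

**Theorem 2.** *Let $p$ be fixed, with distinct rows. Suppose that the optimal strategy is unique and that the model is not steerable. There is $c=c(p,\alpha)>0$ such that, whenever $L\ge1/c$ and $\tau\le L+c\sqrt L$, every algorithm has $\mathbb P(\mathrm{err}<s)\le1-c$.*

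*These hypotheses hold for three equal clusters, any sufficiently small fixed $h>0$, and*
$$p=\begin{pmatrix}1/2&h&1-h\\ h&3/4&h/2\\ 1-h&h/2&1/2\end{pmatrix}.$$

This example also satisfies the assumptions of [17]. Theorems 1 and 2 are proved in Appendices A and B, and Proposition 1 in Appendix D.

## 4 The Steered Matching Algorithm

### 4.1 Algorithm and its optimality

Hats denote quantities computed from estimates $(\hat p,\hat\alpha)$. For $x\ge0$, let
$$\mathrm{cost}_\alpha(x)=\sum_{i,k}\max(\alpha_ix_{ik},\alpha_kx_{ki}).$$
The Steered Matching (SM) algorithm keeps one reference node, or *anchor*, per cluster. It uses three operations.

- A *block* is $b=\lceil1/\hat D\rceil$ samples of one pair. We put $\beta=b\hat D$, and write $\hat f_{jk}$ for the likelihood of a block under the mean $\hat p_{jk}$. To *score a block as type $k$* for node $v$ is to add $\log\hat f_{jk}$ to a score $S_v(j)$, for every $j$.
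- A *sweep* of $v$ is one block between $v$ and each anchor. The block with anchor $k$ has type $k$.
- To *relabel $v$ with effort $\ell$* is to take $\lceil\ell\rceil$ fresh sweeps and give $v$ the label that maximizes their estimated likelihood. These sweeps are not scored.

The constants $\ell_0$ and $C_0$ below depend only on $K$ and $\kappa$. If the budget runs out or a step is undefined, SM returns an arbitrary partition.

---

**Algorithm 1** Steered Matching

**1. Seeds.** Draw $\lceil n^{1/5}\rceil$ random seed nodes, and sample each seed pair $\lfloor T/\sqrt n\rfloor$ times. Let $\tilde\theta_{vw}$ be the empirical log-odds. Form $K$ groups by single linkage, with dissimilarity $\max_{y\ne v,w}|\tilde\theta_{vy}-\tilde\theta_{wy}|$. Let $\hat\alpha$ be the group proportions. Let $\hat p_{ik}=\hat p_{ki}$ be the empirical mean of one pair joining groups $i$ and $k$. Choose anchor $k$ in group $k$, and give it label $k$. In Steps 3–5, "node" means non-anchor node.

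**2. Plan.** Put $\hat\tau=\min(2T\hat D/n,3\log n)$. Find the least positive integer $R\le\hat\tau^{1/4}$ for which some $x$ is $R$-steerable for $(\hat d,\hat u)$ and has $\mathrm{cost}_{\hat\alpha}(x)\le1+1/\log n$.

- If there is one, keep this $x$, turn feedback *on*, and set $\hat\Gamma=R^2$.
- Otherwise take an optimal strategy $x$ for $(\hat p,\hat\alpha)$, turn feedback *off*, and set $\hat\Gamma=\sqrt{\hat\tau}$.

Let $W_i$ have the $2K$ columns $\hat d_{ik},\hat u_{ik}$. Let $Z_i$ have the corresponding corrections (3) as columns, with zero columns when $x_{ik}=0$ or feedback is off.

Set $H=\hat\tau-C_0\hat\Gamma$, and stop if $H<2\ell_0$. Let $m_*$ be the largest integer with $\ell_1:=H/(2^{m_*+1}-2)\ge\ell_0$. Put $\ell_m=\ell_{2m_*+1-m}=2^{m-1}\ell_1$ for $1\le m\le m_*$.

**3. Rough labels.** For each node $v$, choose a side $+$ or $-$ by a fair coin, and relabel $v$ with effort $\ell_1$. Set $S_v=0$ and $\zeta_v=0\in\mathbb R^{2K}$.

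**4. Shared sampling.** For $m=1,\dots,2m_*$, run the following stage with $\ell=\ell_m$.

(a) A node $v$ with current label $i$ computes $\nu_v=\ell x_i-Z_i\zeta_v$. It makes $B_{vk}$ *requests of type $k$*, where $B_{vk}$ is an independent unbiased rounding of $\nu_{vk}/\beta$ to an adjacent integer.

(b) For each $(i,k)$, form two *pools*: the type-$k$ requests of label-$i$ nodes on side $+$, and the type-$i$ requests of label-$k$ nodes on side $-$. If both have size at least $n^{3/4}$, draw a uniform maximum matching between them. Serve each matched pair by one common block between its two nodes. Serve every other request by a block with the anchor of its type. Each node scores each block as the type it requested.

(c) Let $Y_{vk}$ be the number of ones in this stage's type-$k$ blocks of $v$. The noise $\xi_v\in\mathbb R^{2K}$ has coordinates
$$\beta B_{vk}-\nu_{vk}\quad\text{and}\quad(Y_{vk}-bB_{vk}\hat p_{ik})\sqrt{\frac{\hat D}{\hat p_{ik}(1-\hat p_{ik})}},$$
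corresponding to the columns $\hat d_{ik}$ and $\hat u_{ik}$ respectively.

(d) If $m\le m_*$ and some $S_v(j)$, $j\ne i$, gained at least as much as $S_v(i)$ in this stage, *flag* $v$ and relabel it with effort $\ell$.

(e) Set $\zeta_v\leftarrow\xi_v$ if feedback is on, $m<2m_*$, $v$ was not flagged, and $\|\xi_v\|_1\le\ell_{m+1}/(2R)$. Otherwise set $\zeta_v\leftarrow0$.

**5. Final tests.** For each node $v$, take and score sweeps until some $i$ satisfies $S_v(i)\ge S_v(j)+H$ for all $j\ne i$. Output this $i$.

---

For fixed $R$ and a fixed support of $x$, Step 2 is a linear program whose size depends only on $K$. For $\tau\geq1$, SM solves $O(\log n)$ such programs and performs $O(T)$ further arithmetic operations.

**Theorem 3.** *Assume (A1), (B) and $\tau\ge1$. Put $\bar\tau=\min(\tau,3\log n)$. Let $\Gamma=\sqrt{\bar\tau}$ in general, and $\Gamma=\min(R^2,\sqrt{\bar\tau})$ if the model is $R$-steerable. For every $s\ge1$, SM satisfies*
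$$\mathbb P(\mathrm{err}\ge s)\le\Big(\frac ns\,e^{-\bar\tau+C\Gamma}\Big)^{\min(s,\lceil\log n\rceil)}+o(1).$$
*The $o(1)$ depends only on $n,K,\kappa$. The bound holds for every partition whose cluster sizes are within $\sqrt n$ of $\alpha_in$.*

Theorems 1–3 give the table in the introduction. The second claim of Theorem 1, together with Theorem 3 for $s=1$, gives (2).

### 4.2 The steps of SM and their analysis

We analyze Steps 3–5 without the budget limit, and then check that the limit is respected w.h.p. The lemmas are proved in Appendix C. Throughout, $n$ is large and $\varepsilon=n^{-1/12}$. No constant in the lemmas depends on $C_0$.

#### 4.2.1 Estimating the parameters and the strategy

**Lemma 1.** *W.h.p., after renaming the clusters, the anchors are correctly labeled, $|\hat\alpha_i-\alpha_i|\le\varepsilon$, and $|\hat\theta_{ik}-\theta_{ik}|\le\varepsilon\delta$. On this event,*
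$$\hat D/D=1+O(\varepsilon),\qquad\hat\Gamma\le2\Gamma,\qquad\mathrm{cost}_\alpha(x)\le1+2/\log n.$$

From now on we condition on such an outcome of Step 1. We also assume $H\ge2\ell_0$, since otherwise $\bar\tau\le C\Gamma$ and Theorem 3 is trivial.

SM does not need $\kappa$ as an input. Step 1 does not use it. Afterwards SM can use twice the least integer $\kappa$ that is valid for $(\hat p,\hat\alpha)$. By Lemma 1, this value is valid for $(p,\alpha)$ and is $O(\kappa)$.

#### 4.2.2 The information in one block

**Lemma 2.** *Fix $i\ne j$ and $k$. For a block with $Y$ ones, put*
$$X=\log\frac{\hat f_{ik}}{\hat f_{jk}},\qquad\chi=(Y-b\hat p_{ik})\sqrt{\frac{\hat D}{\hat p_{ik}(1-\hat p_{ik})}}.$$
*Whatever pair is sampled, $\mathbb Ee^{2|X|}\le C$ and $\mathbb E\chi^4\le C$. If the pair lies in $\mathcal V_i\times\mathcal V_k$, then*
$$|\mathbb E\chi|\le C\varepsilon,\qquad\mathbb Ee^{-X}\le e^{C\varepsilon},\qquad\mathbb Ee^{-X/2}\le e^{C\varepsilon-c(\hat d_{ijk}+\hat d_{jik})}.$$
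*For the sum $X'$ of the variables $X$ over a sweep of $v\in\mathcal V_i$,*
$$\mathbb Ee^{-X'}\le e^{C\varepsilon},\qquad\mathbb Ee^{-X'/2}\le e^{-c}.\tag{4}$$

In particular, relabeling with effort $\ell$ fails with probability at most $Ke^{-c\ell}$.

#### 4.2.3 Shared sampling

Consider a node with label $i$ in a stage of length $\ell$. Either $\zeta_v=0$, or $\|\zeta_v\|_1\le\ell/(2R)$ and $\zeta_v$ vanishes on the coordinates with $x_{ik}=0$. Hence (3) gives
$$\tfrac12\ell x_i\le\nu_v\le\tfrac32\ell x_i,\qquad\hat G_i\nu_v\ge\ell\mathbf 1-W_i\zeta_v.\tag{5}$$
A block has $X=\beta\hat d_{ijk}+\chi\hat u_{ijk}$. So the increment of $(S_v(i)-S_v(j))_{j\ne i}$ during the stage equals
$$\hat G_i\nu_v+W_i\xi_v\ \ge\ \ell\mathbf 1+W_i(\xi_v-\zeta_v).\tag{6}$$
The lengths sum to $H$, and the noise terms telescope as long as they are fed back.

For $v\in\mathcal V_i$, define the *shortfall* $F_v=\max_{j\neq i}(H-S_v(i)+S_v(j))_+$ at the end of Step 4. Let $\mathcal P$ be the event that, in each stage $m$, wrongly labeled nodes make up at most a fraction $C\ell_m^{-3}$ of the requests in every pool of size at least $n^{3/4}$.

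**Lemma 3.** *If $\ell_0$ is a large enough constant, then w.h.p.:*

*(i) $\mathcal P$ holds;*

*(ii) Steps 3 and 4 use at most $\frac n{2\hat D}(H+C\hat\Gamma)$ samples;*

*(iii) $\sum_vF_v\le Cn\hat\Gamma$.*

#### 4.2.4 Final tests

**Lemma 4.** *W.h.p., Step 5 uses at most $Cn\hat\Gamma/\hat D$ samples.*

**Lemma 5.** *For every fixed set $U$ of $r\le\lceil\log n\rceil$ nodes,*
$$\mathbb P(\mathcal P\text{ holds and every node of }U\text{ has a wrong output})\le(Ce^{-H})^r.$$

*Proof of Theorem 3.* Step 1 uses at most $Tn^{-1/10}$ samples. This leaves at least $\frac n{2\hat D}\hat\tau(1-n^{-1/10})\ge\frac n{2\hat D}(\hat\tau-1)$. By Lemmas 3 and 4, the other steps use at most $\frac n{2\hat D}(\hat\tau-(C_0-C)\hat\Gamma)$ w.h.p. Since $\hat\Gamma\ge1$, the budget is respected when $C_0=C+1$.

Let $N$ be the number of wrong outputs, and let $r=\min(s,\lceil\log n\rceil)$. Lemma 5 and Markov's inequality for $\binom Nr$ give
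$$\mathbb P(\mathcal P,\ N\ge s)\le\frac{\binom nr}{\binom sr}(Ce^{-H})^r\le\Big(\frac{eCn}{s}e^{-H}\Big)^r.$$
Finally, $H\ge\bar\tau-1-2C_0\Gamma$ by Lemma 1. ∎

## 5 Conclusion

For steerable SBMs, and hence for almost all of them, the optimal number of errors under adaptive sampling is of order $ne^{-2TD/n}$. In general the correction to the exponent is at most of square-root order, and this order occurs. We have not identified the constants inside these windows. The order of the correction also remains open for non-steerable models that vary with $n$ or have several optimal strategies.

## A Proof of Theorem 1

We may assume that exactly $T$ samples are taken. We may also assume $s\tau\le n$ and $2s\le\min_in_i$, since otherwise the bounds are trivial.

**Notation.** Let $\sigma$ be the true labeling. For $v\in\mathcal V_i$ and $j\ne i$, let $\sigma^{v\to j}$ be $\sigma$ with $v$ moved to cluster $j$. Let $\Lambda_{vj}=\log(d\mathbb P_\sigma/d\mathbb P_{\sigma^{v\to j}})$ be the log-likelihood ratio of the transcript. If $N_{vk}$ counts the samples between $v$ and $\mathcal V_k$, then
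$$\Lambda_{vj}=\sum_kN_{vk}KL(p_{ik},p_{jk})+M_{vj},\tag{7}$$
where $M_{vj}$ is the final value of a centered martingale under $\mathbb P_\sigma$. Since $\mathbb Ee^{-\Lambda_{vj}}=1$, we have $\mathbb E(\Lambda_{vj})_-^2\le2$.

The empirical strategy $\tilde x_{ik}=\sum_{v\in\mathcal V_i}N_{vk}/(2T\alpha_i)$ always lies in $\mathcal X(\alpha)$. Let $\mathcal E$ be the set of mis-classified nodes under a best renaming.

**Change of measure.** We claim that, for all $i\ne j$,
$$\mathbb E\Big[\mathbf 1\{\mathrm{err}<s\}\sum_{v\in\mathcal V_i\setminus\mathcal E}e^{-\Lambda_{vj}}\Big]\le Cs.\tag{8}$$
Let $E(\sigma,v)$ be the event that some renaming of the output agrees with $\sigma$ at $v$ and differs from it at fewer than $s$ nodes. Let $\Sigma$ be the set of labelings with sizes $(n_k)$. The left side of (8) is at most
$$\frac1{|\Sigma|}\sum_{\sigma\in\Sigma}\ \sum_{v:\sigma_v=i}\mathbb P_{\sigma^{v\to j}}(E(\sigma,v)).$$

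Reindex this sum by $(\sigma',v)$, where $\sigma'=\sigma^{v\to j}$. There are $|\Sigma|n_i/(n_j+1)$ possible $\sigma'$. On $E(\sigma,v)$, some renaming of the output differs from $\sigma'$ at no more than $s$ nodes, and $v$ is one of them. For a fixed $\sigma'$ and a fixed output, this holds for at most $K!\,s$ nodes $v$. This proves (8).

When $s=1$, the event $E(\sigma,v)$ implies that exact recovery fails under $\sigma'$. So under the additional hypothesis of the theorem, the right side of (8) improves to $C\eta$.

**Analysis of the log-likelihood ratios.** Write $\sum_{v\in\mathcal V_i}\Lambda_{vj}=A^{ij}+M^{ij}$ according to (7). Since $\Delta(\tilde x,p)\le D$, some pair $i\ne j$ has $A^{ij}\le2T\alpha_iD=n_i\tau$.

Under (A1), the variance of a one-sample log-likelihood ratio is at most $C$ times its mean, by (12) below. For a fixed pair $(i,j)$, stop just before the predictable process $A^{ij}$ exceeds $n_i\tau$. The stopped martingale has variance at most $Cn\tau$. Hence
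$$\mathbb P(A^{ij}\le n_i\tau,\ M^{ij}>n)\le C\tau/n.$$
By the Cauchy–Schwarz and Markov inequalities, we also have
$$\mathbb P\Big(\mathrm{err}<s,\ \sum_{v\in\mathcal V_i\cap\mathcal E}(\Lambda_{vj})_->n\Big)\le\mathbb P\Big(s\sum_{v\in\mathcal V_i}(\Lambda_{vj})_-^2>n^2\Big)\le\frac{2s}n.$$

Suppose that $\mathrm{err}<s$ and that none of these events occurs. Then for some $(i,j)$, the average of $\Lambda_{vj}$ over $\mathcal V_i\setminus\mathcal E$ is at most
$$\frac{n_i\tau+2n}{n_i-s}\le\tau+C.$$
By Jensen's inequality, the sum in (8) is then at least $cne^{-\tau}$. Markov's inequality and a union bound over $(i,j)$ yield
$$\mathbb P(\mathrm{err}<s)\le C(se^\tau+\tau+s)/n.$$
This gives the first claim. The improved form of (8) gives the second. ∎

## B Proof of Theorem 2

Here constants may depend on $(p,\alpha)$. If the theorem fails, there is a sequence of sizes, targets, budgets and algorithms with $L\to\infty$, $\tau\le L+o(\sqrt L)$ and $\mathbb P(\mathrm{err}<s)\to1$. Theorem 1 then gives $\tau=L+o(\sqrt L)$.

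We keep the notation of Appendix A, and write $\langle\cdot\rangle_i$ for the average over $v\in\mathcal V_i$. Since $T=O(nL)$, we have $\mathbb E\langle M_{vj}^2\rangle_i=O(L)$ and $\mathbb E\langle M_{vj}\rangle_i^2=O(L/n)=o(1)$.

**The algorithm follows the optimal strategy.** For correctly classified nodes, use $(L-\Lambda)_+\le e^{L-\Lambda}$ and (8). For the others, use $(L-\Lambda)_+\le L+\Lambda_-$ and $sL\le n$. Together with (7), this gives, for all $i\ne j$,
$$\langle(L-\Lambda_{vj})_+\rangle_i=O_{\mathbb P}(1),\qquad\langle\Lambda_{vj}\rangle_i=\tau(G_i\tilde x_i)_j+o_{\mathbb P}(1).\tag{9}$$
Thus $\tau\Delta(\tilde x,p)/D\ge L-O_{\mathbb P}(1)$.

The function $\Delta(\cdot,p)$ is concave and piecewise linear on a polytope, with a unique maximizer $x^*$. Hence $\Delta(x,p)/D\le1-c\|x-x^*\|$, and
$$\tau\|\tilde x-x^*\|=o_{\mathbb P}(\sqrt L).\tag{10}$$
Let $A_i=\{k:x^*_{ik}>0\}$ and $J_i=\{j:(G_ix_i^*)_j=1\}$. From (9), (10) and $\langle N_{vl}\rangle_i=\tau\tilde x_{il}/D$, we get
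$$\langle|\Lambda_{vj}-L|\rangle_i=o_{\mathbb P}(\sqrt L)\quad(j\in J_i),\qquad\langle N_{vl}\rangle_i=o_{\mathbb P}(\sqrt L)\quad(l\notin A_i).\tag{11}$$

**A direction that cannot be controlled.** Restrict all vectors to the coordinates $J_i$. If, for every $i$, each $u_{ik}$ with $k\in A_i$ lay in the span of $\{d_{il}:l\in A_i\}$, then (3) would hold for some finite $R$. So there are $i$, $k\in A_i$ and $\mu\in\mathbb R^{J_i}$ with
$$\mu\cdot d_{il}=0\quad(l\in A_i),\qquad\mu\cdot u_{ik}\ne0.$$
In particular $\sum_j\mu_j=\mu\cdot G_ix^*_i=0$.

For $v\in\mathcal V_i$, let $Q_v(t)=\sum_j\mu_jM_{vj}(t)$. By (7),
$$Q_v(T)=\sum_j\mu_j(\Lambda_{vj}-L)-D\sum_{l\notin A_i}N_{vl}\,\mu\cdot d_{il}.$$
By (11), $\langle|Q_v(T)|\rangle_i/\sqrt L\to0$ in probability. This variable is bounded in mean square, so its mean also tends to zero.

Now draw $v$ uniformly from $\mathcal V_i$, independently of the run, and fix $\eta>0$. By Doob's inequality, $\max_t|Q_v(t)|\le\eta\sqrt L$ w.h.p. The martingale $Q_v$ has bounded increments. Its predictable variation up to its first exit from $[-\eta\sqrt L,\eta\sqrt L]$ therefore has mean at most $(\eta\sqrt L+C)^2$. So its total predictable variation exceeds $\eta L$ with probability at most $\eta+o(1)$.

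That variation is at least $D(\mu\cdot u_{ik})^2N_{vk}$. As $\eta$ is arbitrary, $N_{vk}/L\to0$ in probability.

**Contradiction.** Choose $j\in J_i$ with $u_{ijk}\ne0$, and let $a=KL(p_{ik},p_{jk})>0$. By (7), $aN_{vk}\le\Lambda_{vj}-M_{vj}$. Hence
$$aN_{vk}\le\min(aN_{vk},L)+|\Lambda_{vj}-L|+|M_{vj}|.$$
Each term on the right has average $o_{\mathbb P}(L)$, the first by bounded convergence. Thus $\tilde x_{ik}\to0$ in probability. This contradicts (10), since $x^*_{ik}>0$.

**The example.** For equal sizes, the optimal strategies are the rescaled minimizers of $\sum_iy_{ii}+2\sum_{i<k}y_{ik}$ over symmetric $y\ge0$, subject to
$$\sum_ky_{ik}KL(p_{ik},p_{jk})\ge1\qquad(i\ne j).$$
Put $a_1=a_3=KL(\frac12,h)$ and $a_2=KL(\frac34,h)$. The diagonal matrix $y_{ii}=1/a_i$ is feasible.

Divide the constraints $(i,j)=(1,3),(2,1),(3,1)$ by $a_1,a_2,a_3$ respectively, and add them. As $h\to0$, all $a_i$ diverge. The only unbounded off-diagonal divergence in these constraints is $KL(h/2,1-h)\sim\frac43a_2$. We obtain
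$$y_{11}+y_{22}+y_{33}+o(1)y_{12}+o(1)y_{13}+(\tfrac43+o(1))y_{23}\ge\sum_i1/a_i.$$
For small $h$ the off-diagonal coefficients are below 2, so the diagonal matrix is the unique minimizer.

Finally, $A_1=\{1\}$ and $J_1=\{2,3\}$, while $d_{11}\propto(1,1)$ and $u_{11}\propto(1,-1)$. So (3) fails for every $R$. ∎

## C Proofs of the Lemmas

### C.1 Estimates on the divergence

Let $\psi(t)=\log(1+e^t)$ and $\omega=p_{11}(1-p_{11})$. By symmetry of $p$, all entries of $\theta$ are within $2\delta$ of one another. Since $|(\log\psi'')'|\le1$, we have $\psi''\asymp\omega$ within any bounded distance of them.

The divergence between Bernoulli laws with log-odds $t,t'$ in this range is
$$\psi(t')-\psi(t)-\psi'(t)(t'-t)\asymp\omega(t-t')^2.\tag{12}$$
The variance of the log-likelihood ratio, $\psi''(t)(t-t')^2$, has the same order. Both partial derivatives of the divergence are $O(\omega|t-t'|)$.

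On $\mathcal X(\alpha)$ we have $x_{ik}\le\kappa$, so $D\le C\omega\delta^2$. Under (B), the choice $x_{ik}=\alpha_k$ gives the reverse bound. Hence
$$D\asymp\omega\delta^2\le C,\qquad|d_{ijk}|,|u_{ijk}|\le C,\qquad\sum_kd_{ijk}\ge c.\tag{13}$$

### C.2 Proof of Lemma 1

By Hoeffding's inequality, the true proportions among the seeds are within $\varepsilon$ of $\alpha$ w.h.p. Since $\tau\ge1$, each seed pair receives at least $c\sqrt n/(\omega\delta^2)$ samples. Bernstein's inequality and a union bound show that w.h.p. all empirical means have error at most $C\omega\delta n^{-1/4}\sqrt{\log n}$. All empirical log-odds then have error at most $\varepsilon\delta$.

The dissimilarity is therefore at most $2\varepsilon\delta$ within a cluster, and at least $\delta/\kappa-2\varepsilon\delta$ across clusters. So single linkage is exact. This proves the first assertion.

By C.1, each divergence is estimated within $C\varepsilon D$. Next,
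$$D=\max_{x\ge0,\,x\neq0}\Delta(x,p)/\mathrm{cost}_\alpha(x),$$
because replacing $x_{ik}$ by $\max(x_{ik},\alpha_kx_{ki}/\alpha_i)$ balances $x$ without changing its cost or decreasing $\Delta$. Since $\mathrm{cost}_{\hat\alpha}=(1+O(\varepsilon))\mathrm{cost}_\alpha$, we get $\hat D/D=1+O(\varepsilon)$ and the stated bound on $\mathrm{cost}_\alpha(x)$. It follows that $\hat d-d$ and $\hat u-u$ are $O(\varepsilon)$, and that $\hat\tau=\bar\tau+o(1)$.

We always have $\hat\Gamma\le\sqrt{\hat\tau}$. Suppose now that $x^*$ is an $R$-steerable optimal strategy, and put $x'=(1+\frac1{2\log n})x^*$. Then $\mathrm{cost}_{\hat\alpha}(x')\le1+1/\log n$. The estimated slack of $x'$ exceeds the true slack of $x^*$ by at least $\frac1{2\log n}-C\varepsilon$. With the same corrections $z$, passing to the estimates changes $|G_iz-w|$ by at most $CR\varepsilon$. Thus $x'$ is $R$-steerable for the estimates.

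So either Step 2 succeeds at some integer at most $R$, or $R>\hat\tau^{1/4}$. In both cases $\hat\Gamma\le R^2$. ∎

### C.3 Proof of Lemma 2

By (13), $1\le\beta\le C$ and $b\omega\delta^2\asymp1$. Let $t$ be the true log-odds of the sampled pair, and let $a=\hat\theta_{jk}-\hat\theta_{ik}$. For $|\lambda|\le2$,
$$\log\mathbb Ee^{-\lambda X}=b\big[\psi(t+\lambda a)-\psi(t)-\lambda\big(\psi(\hat\theta_{ik}+a)-\psi(\hat\theta_{ik})\big)\big].$$
At $t=\hat\theta_{ik}$, this expression is $O(1)$, vanishes for $\lambda=1$, and is at most $-cb\omega a^2$ for $\lambda=\frac12$. By (12), $b\omega a^2\asymp\hat d_{ijk}\asymp\hat d_{jik}$.

Its derivative in $t$ is $O(b\omega\delta)=O(1/\delta)$. We always have $|t-\hat\theta_{ik}|\le3\delta$, and we have $|t-\hat\theta_{ik}|\le\varepsilon\delta$ for a pair in $\mathcal V_i\times\mathcal V_k$. The bounds on $X$ follow. Summing over $k$ and using (13) gives (4).

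The scale factor in $\chi$ has order $\delta$. Hence $|\mathbb E\chi|\le C|t-\hat\theta_{ik}|/\delta$. The centered fourth moment of $\chi$ is at most $C\delta^4((b\omega)^2+b\omega)\le C$. ∎

### C.4 Proof of Lemma 3

There are $O(\log\log n)$ stages. Their lengths satisfy $\ell_0\le\ell_m\le3\log n$, $\ell_1\le3\ell_0$ and $\sum_m1/\ell_m\le C$. Consecutive lengths differ by a factor of at most 2. The entries of $x$ are bounded, so by (5) each node makes at most $C\ell$ requests in a stage of length $\ell$.

**Concentration.** Consider a sum over nodes in which each term has conditional second moment at most $C\log^2n$, and is correlated with at most $C\log n$ others. By Chebyshev's inequality, the sum is within $n^{2/3}$ of its conditional mean, except with probability $O(n^{-1/3}\log^3n)$.

We apply this in Step 3, and a bounded number of times in each stage, under two kinds of conditioning:

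- given the past, the roundings of different nodes are independent;
- given also the requests and matchings, the outcomes of two nodes are independent unless they are partners.

Lemma 2 supplies the moment bounds. All these applications succeed simultaneously w.h.p. Both $n^{-1/3}$ and $\varepsilon$ are smaller than any fixed power of $1/\log n$, so we absorb the corresponding errors into powers of $1/\ell$.

**Labels.** We show by induction that at most $n\ell_m^{-3}$ labels are wrong at the start of stage $m$. The constants in this induction do not depend on $\ell_0$. For $m=1$, the claim follows from (4) when $\ell_0$ is large.

Assume the claim for a stage of length $\ell$. Each side has $n\alpha_i/2+O(n\ell^{-3})\ge cn$ nodes with label $i$. By (5), their type-$k$ pool has mean size at least $cn\ell x_{ik}$, and wrong nodes contribute at most $Cn\ell^{-2}x_{ik}$ in mean. A pool of actual size $Q$ therefore contains at most $C\ell^{-3}(Q+n^{2/3})+n^{2/3}$ wrong requests. This is at most $C\ell^{-3}Q$ when $Q\ge n^{3/4}$, as $\mathcal P$ requires.

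In each matching, the number of matches between two wrong requests is hypergeometric. Its mean is at most $Cn\ell^{-2}\cdot\ell^{-3}$, and its variance is at most its mean. So, except with probability $O(\ell^5/n)$, at most $Cn\ell^{-5}$ wrong nodes have a wrong partner.

For a node with label $i$ and any $j\ne i$, (5) and $\hat G_ix_i\ge\mathbf 1$ give $\sum_kB_{vk}\hat d_{ijk}\ge c\ell-C$. Let $m\le m_*$, and suppose that all partners of the node are correctly labeled. By the bound on $\mathbb Ee^{-X/2}$ in Lemma 2:

- if its label is wrong, it escapes flagging with probability at most $Ce^{-c\ell}$;
- if its label is right, it is flagged with probability at most $Ce^{-c\ell}$.

Relabeling fails with probability at most $Ke^{-c\ell}$. After the stage, the number of wrong labels is thus at most
$$Cn(\ell^{-5}+e^{-c\ell})\le n(2\ell)^{-3},$$
provided $\ell_0$ is large. For $m>m_*$, the labels do not change and the lengths decrease. This completes the induction and proves (i). We now fix $\ell_0$.

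**Noise.** Call a node *clean* in a stage if it and all its partners are correctly labeled. At most $Cn\ell^{-2}$ nodes are not clean. Consequently, at most $Cn\ell^{-2}$ nodes are flagged.

Let $\xi_v^m$ be the noise of stage $m$, and let $\zeta_v^{m+1}$ be the value set at the end of that stage. Given the requests and matchings, Lemma 2 yields $\mathbb E\|\xi_v^m\|_1^2\le C\ell^2$ for every node. For a clean node it yields $\mathbb E\|\xi^m_v\|_1^4\le C\ell^2$, and hence $\mathbb E\|\xi_v^m-\zeta_v^{m+1}\|_1\le C\sqrt\ell$. If feedback is on and $m<2m_*$, a clean node also satisfies
$$\mathbb E\|\xi^m_v-\zeta^{m+1}_v\|_1\le C\sqrt\ell\,e^{-c\ell}+(4R/\ell)^3\,\mathbb E\|\xi_v^m\|_1^4\le CR^3/\ell.$$
The first term covers flagging, by Cauchy–Schwarz. The second covers noise above the threshold.

Put $g_m=\min(\sqrt{\ell_m},R^3/\ell_m)$ if feedback is on and $m<2m_*$, and $g_m=\sqrt{\ell_m}$ otherwise. Nodes that are not clean contribute at most $Cn/\ell_m\le Cng_m$. Therefore
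$$\sum_v\|\xi_v^m-\zeta_v^{m+1}\|_1\le Cng_m.\tag{14}$$
With feedback on, splitting the geometric sums at $\ell=R^2$ gives $\sum_mg_m\le CR$. With feedback off, $\sum_mg_m\le C\sqrt{\hat\tau}$.

Now sum $\xi^m_v$ over the nodes with a given side and label. The rounding coordinates are centered given the past. Given the requests and matchings, the other coordinates have mean $O(\varepsilon\ell)$ for clean nodes and $O(\ell)$ for the rest. So the sum has norm at most $Cn/\ell_m$.

A node whose label changes has $\zeta_v^{m+1}=0$. By (14), the nodes with a given side and a given label in stage $m+1$ therefore satisfy
$$\Big\|\sum_v\zeta_v^{m+1}\Big\|_1\le Cng_m.\tag{15}$$

**Budget.** The entries of $Z_i$ are $O(R)$. By (15), the size $Q$ of a type-$k$ pool of label-$i$ nodes in stage $m$ satisfies
$$\beta Q\le\tfrac12n\ell_m\alpha_ix_{ik}+Cn\ell_m^{-2}+CRng_{m-1}.$$
The last term is absent if $m=1$ or feedback is off.

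Two opposite pools of sizes $Q,Q'$ use at most $\max(Q,Q')+n^{3/4}$ blocks. Relabeling uses at most $Cn/\ell_m$ blocks in stage $m$, and Step 3 uses at most $Cn$. Sum over $(i,k)$ and $m$, and use $b/\beta=1/\hat D$. The total number of samples is at most
$$\frac n{2\hat D}\big(H\,\mathrm{cost}_\alpha(x)+C\hat\Gamma\big).$$
Since $H\le3\log n$, Lemma 1 gives $H\,\mathrm{cost}_\alpha(x)\le H+6$. This proves (ii).

**Shortfall.** Let $v\in\mathcal V_i$, and let $X_v^m$ be the increment of $(S_v(i)-S_v(j))_{j\neq i}$ in stage $m$. Consider a maximal run of stages $m_1,\dots,m_2$ in which $v$ is correctly labeled. Then $\zeta_v^{m_1}=\zeta_v^{m_2+1}=0$, so (6) gives
$$\sum_{m=m_1}^{m_2}X_v^m\ge\sum_{m=m_1}^{m_2}\big(\ell_m\mathbf 1+W_i(\xi_v^m-\zeta_v^{m+1})\big).$$
Since the lengths sum to $H$,
$$F_v\le C\sum_m\|\xi_v^m-\zeta_v^{m+1}\|_1+\sum_{m:\ v\text{ wrong}}(\ell_m+\|X_v^m\|_\infty).$$
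Sum this over $v$. By (14), the first term contributes at most $Cn\hat\Gamma$. In the second, stage $m$ involves at most $n\ell_m^{-3}$ nodes, each contributing $O(\ell_m)$ in mean by Lemma 2. The total is $O(n)$. This proves (iii). ∎

### C.5 Proof of Lemma 4

Condition on Steps 1–4. The final tests are then independent. If $v$ has not stopped after $t$ sweeps, its true label has gained less than $F_v$ on some competitor. By (4), this has probability at most $Ke^{F_v/2-ct}$.

The number of sweeps of $v$ is therefore at most $F_v/(2c)$ plus a variable with bounded second moment. By Chebyshev's inequality and Lemma 3(iii), there are at most $Cn\hat\Gamma$ sweeps w.h.p. Each uses $Kb\le C/\hat D$ samples. ∎

### C.6 Proof of Lemma 5

Fix wrong labels $j_v\ne\sigma_v$ for $v\in U$. At the end of Step 4, let
$$\Pi=\exp\sum_{v\in U}\big(S_v(j_v)-S_v(\sigma_v)\big).$$

**Shared blocks.** We first show that $\mathbb E[\Pi\mathbf 1_{\mathcal P}]\le C^r$. Fix a stage of length $\ell$. Condition on everything up to and including its requests, and assume that its pools meet the condition in $\mathcal P$.

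Call a block *bad* if it joins a node of $U$ to a wrongly labeled partner or to another node of $U$. Given the matchings, the blocks are independent. By Lemma 2, a block of $U$ that is not bad multiplies $\Pi$ by a factor of mean at most $e^{C\varepsilon}$. This holds even if the current label of the node of $U$ is wrong, because scoring uses only the requested type. A bad block gives a factor of mean at most $C$, by Cauchy–Schwarz if both endpoints are in $U$.

In each matching, pad the smaller pool with dummy requests that stand for the anchor. The matching becomes a uniform bijection between two sets of size $Q\ge n^{3/4}$. Reveal the partners of the at most $Cr\ell$ requests of $U$ one at a time, skipping those already determined. Since $r\ell=O(\log^2n)$, each revealed block is bad with conditional probability at most
$$\frac{C\ell^{-3}Q+Cr\ell}{Q-Cr\ell}\le C\ell^{-3}.$$
The factor contributed by the stage thus has conditional mean at most
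$$(e^{C\varepsilon}+C\ell^{-3})^{Cr\ell}\le e^{Cr/\ell^2}.$$
Conditioning successively on the stages, and using $\sum_m\ell_m^{-2}\le C$, gives $\mathbb E[\Pi\mathbf 1_{\mathcal P}]\le C^r$.

**Final tests.** Let $\gamma=1-1/\log n$. By (4) and convexity of the log-moment generating function,
$$\log\mathbb Ee^{-\gamma X'}\le-2c/\log n+C\varepsilon\le0.$$
During Step 5, the process $\exp(\gamma(S_v(j_v)-S_v(\sigma_v)))$ is therefore a nonnegative supermartingale. It must reach $e^{\gamma H}$ for $v$ to output $j_v$.

Given Steps 1–4, the tests are independent. By the maximal inequality, the conditional probability that every $v\in U$ outputs $j_v$ is at most $e^{-\gamma Hr}\Pi^\gamma$. Jensen's inequality gives $\mathbb E[\Pi^\gamma\mathbf 1_{\mathcal P}]\le C^r$, and $H\le3\log n$ gives $e^{-\gamma H}\le e^3e^{-H}$. Summing over the $(K-1)^r$ choices of $(j_v)$ proves the lemma. ∎

## D Proof of Proposition 1

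In each case (A1) and (B) hold for large $n$, so all $d_{ik}$ and $u_{ik}$ are bounded by (13).

**(a)** Here $w$ and $G_ix_i\ge1$ are scalars. For any optimal $x$, take $z=wx_i/(G_ix_i)$.

**(b)** We have $d_{ii}=a\mathbf 1$. For $k\ne i$, the vector $d_{ik}$ has a single nonzero entry $a'$, in coordinate $k$. Here $a,a'\asymp1$, and each $u_{ik}$ is a bounded multiple of $d_{ik}$. It therefore suffices to find an optimal $x$ whose nonzero entries are bounded below.

The optimal strategies are the minimizers of $\sum_{i,k}\alpha_ix_{ik}$ over the polyhedron
$$x\ge0,\qquad\alpha_ix_{ik}=\alpha_kx_{ki},\qquad ax_{ii}+a'x_{ik}\ge1\quad(k\ne i).$$
Some vertex is a minimizer. In the variables $ax_{ii}$ and $a'x_{ik}$, the polyhedron depends only on $\alpha$. Its finitely many vertices give the required lower bound.

**(c) and (d).** Let $G_i^0$ have entries $KL(p_{ik},p_{jk})$ in case (c), and $P_{ik}\log(P_{ik}/P_{jk})+P_{jk}-P_{ik}$ in case (d). When the rows are distinct, $G_i$ converges to a positive multiple of $G_i^0$.

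We claim that, for almost every parameter, all square minors of $[G_i^0\mid\mathbf 1]$ are nonzero. Each minor is real analytic on a connected open set, so it suffices to show that it is not identically zero. We write the argument for $p$; it is the same for $P$.

Let $J$ be the rows of the minor, and let $A'$ be its columns other than column $i$ and $\mathbf 1$. Choose an injection $\phi:A'\to J$ that fixes every point of $A'\cap J$. Choose row $i$ of $p$ so that column $i$ of $G_i^0$ has distinct positive entries. Set $p_{\phi(k)k}=p_{k\phi(k)}=e^{-t}$ for $k\in A'$, keep the other entries fixed, and let $t\to\infty$.

Exactly the entries $(\phi(k),k)$ of the minor diverge, each as $p_{ik}t+O(1)$. The leading coefficient of the determinant is thus a nonzero multiple of the complementary minor. That minor has size at most 2 and uses only column $i$ and $\mathbf 1$, so it is nonzero. The claim follows.

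Fix a parameter with this property. From any subsequence, extract a further subsequence along which optimal strategies converge to some $x^0$. Let $A$ be the support of $x_i^0$, and let $J$ be its set of tight constraints in the limit. On the rows $J$, the vector $\mathbf 1$ is a combination of the columns $A$. Since no minor vanishes, $|J|\le|A|$.

Choose $|J|$ columns in $A$. For large $n$, the corresponding submatrix of $G_i$ has a bounded inverse. So the equations $(G_iz)_j=w_j$, $j\in J$, have a bounded solution supported on $A$. The entries of $x_i$ on $A$ and the slacks outside $J$ are bounded below. Hence (3) holds with bounded $R$ along this subsequence. As the original subsequence was arbitrary, the model is steerable. ∎
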